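# The Noise Level of Learning from Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learning with the square loss can be described as the discretization of a linear inverse problem. The exact and the sampled operator take values in different spaces, so the noise is customarily measured on the normal equations. We ask whether the two spaces can be placed isometrically in a single one, so that a training set becomes a small perturbation of operator and datum in the classical sense. They can, and the least possible noise level equals the uniform deviation of the square root of the risk. For $\ell$ examples and kernels bounded by $\kappa^2$, the worst-case noise on the operator is $(1+o(1))\kappa\sqrt{\log\ell/\ell}$. For each single kernel we determine its order under the worst distribution. It is $O(\ell^{-1/2})$ exactly when the Kolmogorov widths of the kernel satisfy $d_m=O(1/\sqrt{\log m})$. For the $p$-th power loss with $p\ne2$, the worst-case order is $1/\sqrt{\log\ell}$.

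**Keywords:** Statistical Learning, Inverse Problems, Noisy Operators, Bures Distance, Matrix Concentration.

## 1. Introduction

Regularization theory deals with an equation whose operator and datum are known up to a small error in norm (Tikhonov et al., 1995, Engl et al., 1996). De Vito et al. (2005) showed that learning with the square loss is the discretization of such an equation, and drew up a dictionary between the two theories. They also pointed out where the dictionary is not literal. The exact data are functions and the noisy data are vectors in $\mathbb R^\ell$, so neither the data nor the operators can be subtracted. Their remedy was to compare the normal equations, and this became the standard approach (Bauer et al., 2007, Caponnetto and De Vito, 2007, Blanchard and Mücke, 2018).

Here we ask whether the dictionary can be made literal, and with what noise level. Least squares methods are unaffected by an isometry of the data space, so we may look for the isometry that brings the sampled problem closest to the exact one. We compute the resulting distance exactly and give matching upper and lower estimates for random samples. Isometries of this kind were used by Reiß (2008) to compare Sobolev regression with a white noise model. The distance itself is an instance of the Bures distance of Kretschmann et al. (2008), whose general estimate yields a noise level of order $\ell^{-1/4}$. Our formula combines their minimax argument with a theorem of Fuchs and Caves (1995), and we have not found it stated elsewhere. The estimate for individual kernels rests on a new form of the inequality of Rudelson (1999) that has no logarithmic factor.

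Sections 2 and 3 fix the notation for learning and for inverse problems. Section 4 defines the noise level of a training set. Section 5 states the results and compares them with earlier ones, and Section 6 lists what remains open. The proofs are in Appendix A.

## 2. Learning with the Square Loss

Let $X\subset\mathbb R^n$ be compact, let $Y=[-M,M]$, and let $\rho$ be a probability measure on $X\times Y$ with marginal $\nu$ and regression function $g$. The training set $\mathbf z=(\mathbf x,\mathbf y)$ consists of $\ell$ independent examples $(x_i,y_i)$ with law $\rho$. The expected and the empirical risk are

$$I[f]=\int (f(x)-y)^2\,d\rho,\qquad I_{\mathbf z}[f]=\frac1\ell\sum_{i=1}^\ell (f(x_i)-y_i)^2 .$$

The hypothesis space $\mathcal H$ is the reproducing kernel Hilbert space of a nonzero continuous kernel $K$. Thus $f(x)=\langle f,K_x\rangle$, and we put $\kappa=\sup_x\|K_x\|$. The regularized least squares estimator $f_{\mathbf z}^\lambda$ minimizes $I_{\mathbf z}[f]+\lambda\|f\|^2$, and $f^\lambda$ minimizes $I[f]+\lambda\|f\|^2$.

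We measure the size of the kernel by its *Kolmogorov widths*

$$d_m=\inf_{\dim V\le m}\ \sup_{x\in X}\operatorname{dist}(K_x,V),$$

where $V$ runs over subspaces of $\mathcal H$. They do not depend on $\rho$. By compactness they decrease from $d_0=\kappa$ to zero.

All spaces are real. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 3. Inverse Problems with a Noisy Operator

A linear inverse problem consists of a bounded operator $A:\mathcal H\to\mathcal K$ between Hilbert spaces and a datum $u\in\mathcal K$. The aim is to make $\|Af-u\|$ small, and $u$ need not lie in the closure of the range of $A$. In the classical noise model one is given $A_\delta:\mathcal H\to\mathcal K$ and $u_\delta\in\mathcal K$ with

$$\|A_\delta-A\|\le\delta,\qquad\|u_\delta-u\|\le\delta. \tag{1}$$

Call a method *invariant* if it uses $(A_\delta,u_\delta)$ only through the function $f\mapsto\|A_\delta f-u_\delta\|$. Tikhonov regularization with any penalty, spectral filters and conjugate gradients are invariant. So are parameter choices based on the discrepancy.

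## 4. A Common Data Space

Let $\mathcal K=L^2(X\times Y,\rho)$, let $A:\mathcal H\to\mathcal K$ be the inclusion, and let $\bar y\in\mathcal K$ be the function $(x,y)\mapsto y$. Let $\mathbf E^\ell$ be $\mathbb R^\ell$ with the norm $(\frac1\ell\sum_i w_i^2)^{1/2}$, and let $A_{\mathbf x}f=(f(x_i))_i\in\mathbf E^\ell$. Then

$$I[f]=\|Af-\bar y\|^2,\qquad I_{\mathbf z}[f]=\|A_{\mathbf x}f-\mathbf y\|^2 .$$

De Vito et al. take $g$ as the exact datum. Since $A^*\bar y=A^*g$, the two choices give the same least squares problem. We need $\bar y$ because $\|\mathbf y\|^2$ tends to $\|g\|^2+I[g]$, so no isometry can bring noisy labels close to $g$.

An *embedding* is a linear isometry $J$ from $\mathbf E^\ell$ into a Hilbert space that contains $\mathcal K$ as a closed subspace. Every invariant method gives the same output on $(JA_{\mathbf x},J\mathbf y)$ as on $(A_{\mathbf x},\mathbf y)$. Hence $J$ may depend on $\rho$ and $\mathbf z$, and never has to be computed. We define the *operator noise level* and the *total noise level* by

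$$h(\mathbf x)=\inf_J\|JA_{\mathbf x}-A\|,\qquad
\delta(\mathbf z)=\inf_J\ \sup_{f\in\mathcal H}\frac{\|J(A_{\mathbf x}f-\mathbf y)-(Af-\bar y)\|}{\sqrt{1+\|f\|^2}} .$$

If the last supremum is at most $\delta$, then $A_\delta=JA_{\mathbf x}$ and $u_\delta=J\mathbf y$ satisfy (1) with $u=\bar y$. Conversely, (1) bounds the supremum by $\sqrt2\,\delta$.

| | De Vito et al. (2005) | This paper |
|---|---|---|
| data spaces | $L^2(X,\nu)$ and $\mathbf E^\ell$ | a single space |
| operators compared | $A_{\mathbf x}^*A_{\mathbf x}$ and $A^*A$ | $JA_{\mathbf x}$ and $A$ |
| data compared | $A_{\mathbf x}^*\mathbf y$ and $A^*g$ | $J\mathbf y$ and $\bar y$ |
| condition used for convergence | $\delta/\lambda\to0$ | $\delta^2/\lambda\to0$ |

Table 1: Two ways of measuring the noise in a training set.

## 5. Noise Level, Stochastic Estimates and Consistency

We first compute the noise level of a given training set and then estimate it for a random one.

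### 5.1 Computing the Noise Level

The triangle inequality bounds $h(\mathbf x)$ from below by the amount by which sampling changes the length of a single function of unit norm. Our first result says that there is no other obstruction.

**Theorem 1** *Let $A:\mathcal H\to\mathcal K$ and $B:\mathcal H\to\mathcal E$ be bounded operators between Hilbert spaces. Then*

$$\min_J\|JB-A\|=\sup_{\|f\|\le1}\big|\,\|Bf\|-\|Af\|\,\big|,$$

*where $J$ runs over linear isometries from $\mathcal E$ into Hilbert spaces containing $\mathcal K$. The minimum is attained in $\mathcal K\oplus\mathcal E$. In particular,*

$$h(\mathbf x)=\sup_{\|f\|\le1}\big|\,\|A_{\mathbf x}f\|-\|Af\|\,\big|,\qquad
\delta(\mathbf z)=\sup_{f\in\mathcal H}\frac{\big|\sqrt{I_{\mathbf z}[f]}-\sqrt{I[f]}\big|}{\sqrt{1+\|f\|^2}} . \tag{2}$$

The proof is in Appendix A. There we also check that, when $\mathcal K$ is infinite dimensional, the infima defining $h$ and $\delta$ are unchanged if $J$ must take values in $\mathcal K$ itself.

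Geometrically, the right-hand side is the Hausdorff distance between the ellipsoids onto which $A^*$ and $B^*$ map the unit balls. Goffin and Hoffman (1983) compared that distance with $\|(A^*A)^{1/2}-(B^*B)^{1/2}\|$ up to a constant depending on the dimension. With a free choice of isometry the comparison becomes an identity.

De Vito et al. remarked that better bounds tend to come from working with the square root of the error. By (2), the uniform deviation of the square root of the risk is precisely the classical noise level.

Formula (2) also shows that $\delta(\mathbf z)$ is the operator noise level of the kernel $K(x,x')+yy'$ on $X\times Y$. It is therefore enough to estimate $h$.

### 5.2 Stochastic Estimates of the Noise Level

We begin with a bound that depends on the kernel only through $\kappa$.

**Theorem 2** *Let $\ell\ge3$ and $0<\eta<1$. With probability at least $1-\eta$,*

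$$h(\mathbf x)\le\kappa\sqrt{\frac1\ell\log\frac{17\,\ell\log\ell}{\eta}} .$$

*The leading constant is optimal. Taking the supremum over all $X,K,\nu$ with a given $\kappa$,*

$$\sup\ \mathbb E\,h(\mathbf x)=(1+o(1))\,\kappa\sqrt{\frac{\log\ell}{\ell}}\qquad(\ell\to\infty).$$

The same bound holds for $\delta(\mathbf z)$ with $\sqrt{\kappa^2+M^2}$ in place of $\kappa$. It is explicit, as is required by rules such as the generalized discrepancy principle, which take the noise level as an input.

The next theorem is our main probabilistic result. It determines how much of the logarithm is present for each kernel. Put

$$D_\ell=\max_{1\le m\le\ell}d_m\sqrt{\log(m+1)} .$$

**Theorem 3** *Fix the kernel $K$ and $\ell\ge1$.*

*(i) For every $\nu$ and $0<\eta<1$, with probability at least $1-\eta$,*

$$h(\mathbf x)\le C\,\frac{D_\ell+\kappa\sqrt{\log(2/\eta)}}{\sqrt\ell}.$$

*(ii) There is a $\nu$ for which $h(\mathbf x)\ge D_\ell/(2\sqrt\ell)$ with probability at least $1/3$.*

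If $\dim\mathcal H\ge2$, then $d_1>0$, and $\sup_\nu\mathbb E\,h(\mathbf x)$ has exact order $D_\ell/\sqrt\ell$. In particular,

$$\sup_\nu\mathbb E\,h(\mathbf x)=O(\ell^{-1/2})\quad\Longleftrightarrow\quad d_m=O\big(1/\sqrt{\log m}\big).$$

This condition is very mild. If $K$ is Hölder continuous of order $\alpha$, covering $X$ by $m$ balls gives $d_m=O(m^{-\alpha/(2n)})$. So Gaussian, Laplace, Matérn and polynomial kernels all have noise level $O(\ell^{-1/2})$, uniformly over all distributions.

The condition can nevertheless fail. On $X=\{0\}\cup\{1/j:j\ge1\}$, take the diagonal kernel with $K(0,0)=0$ and $K(1/j,1/j)=k_j^2$, where $k_j\downarrow0$. Then $d_m\ge k_{2m}/\sqrt2$, which may decay arbitrarily slowly.

### 5.3 Other Powers of the Loss

For the loss $|f(x)-y|^p$ with $1\le p<\infty$, the data spaces are $L^p(X,\nu)$ and $\mathbf E^\ell_p$, which is $\mathbb R^\ell$ with the norm $(\frac1\ell\sum_i|w_i|^p)^{1/p}$. Regard $A$ and $A_{\mathbf x}$ as maps into these spaces and put

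$$h_p(\mathbf x)=\inf\|JA_{\mathbf x}-UA\|.$$

The infimum is over all measures $\mu$ and all linear isometries $J:\mathbf E^\ell_p\to L^p(\mu)$ and $U:L^p(X,\nu)\to L^p(\mu)$. By Theorem 1, $h_2=h$.

**Theorem 4** *Let $p\ne2$ and $\ell\ge3$. Taking the supremum over all $n,X,K,\nu$ with a given $\kappa$,*

$$\frac{c\,\kappa}{\sqrt{\log\ell}}\le\sup\ \mathbb E\,h_p(\mathbf x)\le\frac{C\kappa\sqrt p}{\sqrt{\log\ell}} .$$

Thus the square is the only power for which the noise level decays polynomially at a dimension-free rate. The proof of the lower bound also applies for $p=2$ if $J$ is required to assign a separate cell of the probability space to each example. So the embeddings behind Theorem 2 cannot in general be piecewise constant extensions of the data.

### 5.4 Consistency and Comparison with Earlier Bounds

The widths of the kernel $K(x,x')+yy'$ satisfy $\tilde d_{m+1}\le d_m$. Theorem 3 therefore gives, with probability at least $1-\eta$,

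$$\delta(\mathbf z)\le C\,\frac{D_\ell+(\kappa+M)\sqrt{\log(2/\eta)}}{\sqrt\ell}. \tag{3}$$

Any deterministic theorem about an invariant method in the model (1) now applies to learning, provided its hypotheses on the exact problem hold. Here is an illustration, in which $P$ is the projection onto the closure of the range of $A$.

**Corollary 5** *For every training set and every $\lambda>0$, with $\delta=\delta(\mathbf z)$ and $\tau=\delta/(2\sqrt\lambda)$,*

$$\Big|\,\|Af^\lambda_{\mathbf z}-Pg\|-\|Af^\lambda-Pg\|\,\Big|\le(1+\tau)\delta+M(2\tau+5\tau^2).$$

Recall from De Vito et al. (2005) that $\|Af-Pg\|^2=I[f]-\inf_{\mathcal H}I$ and that $\|Af^\lambda-Pg\|\to0$ as $\lambda\to0$. So any parameter choice, data dependent or not, is consistent if $\lambda\to0$ and $\delta^2/\lambda\to0$ in probability. This is the textbook condition. For $\lambda=\ell^{-b}$ it allows $0<b<1$, where their noise model allows $0<b<1/2$. The larger range is known by other methods (Zhang, 2003), and we claim no new learning rate.

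We now compare the stochastic estimates with earlier ones. Matrix concentration inequalities (Rudelson, 1999, Tropp, 2012, Hsu et al., 2012, Minsker, 2017), with a union bound over scales, control the first supremum in (2) by a multiple of $\kappa\sqrt{\log\ell/\ell}$. For that supremum, the contribution of Theorem 2 is the optimal constant. The logarithm can be absorbed under joint assumptions on $K$ and $\nu$ (Fischer and Steinwart, 2020), or avoided when bounding the expected risk of one estimator (Mourtada and Rosasco, 2022). Theorem 3 holds for every $\nu$, is uniform in $f$, and has a converse.

By (2), inequality (3) is also a two-sided "optimistic rate". The distribution-free bound of Srebro et al. (2010) covers more general classes and losses, but carries a factor $\log^{3/2}\ell$. The bounds of Zhou et al. (2021) have no logarithm, but assume Gaussian covariates. Theorem 3 identifies the kernels for which neither the logarithm nor an assumption on $\nu$ is needed.

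Finally, embeddings induced by couplings lead to the subspace robust Wasserstein distance of Paty and Cuturi (2019). As we recall it, Vasan (2025) finds its worst-case empirical rate up to a factor $\sqrt{\log\log\ell}$. The upper bound in Theorem 4 has no such factor. It uses Gaussian smoothing of empirical measures, as studied by Goldfeld et al. (2020).

## 6. Conclusions

After an isometry, a training set is a perturbation of the exact problem in the classical sense. The size of the perturbation is given by (2). In the worst case it is governed by the Kolmogorov widths of the kernel, and for the usual kernels it has order $\ell^{-1/2}$.

The model (1) discards the randomness of the perturbation, so it should not be expected to give the faster learning rates that depend on the effective dimension. The distribution in Theorem 3(ii) depends on $\ell$, and a two-sided estimate for each fixed pair $(K,\nu)$ remains open. Another question is whether an optimal embedding has a closed form, since our proof obtains it by compactness.

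## Appendix A. Proofs of the Results

We start with Theorem 1. The following fact is due to Fuchs and Caves (1995), and we include its short proof.

**Lemma 6** *For positive semidefinite $r\times r$ matrices $G,\hat G$ there is an orthonormal basis $(e_k)$ such that*

$$\operatorname{Tr}(G^{1/2}\hat GG^{1/2})^{1/2}=\sum_k\sqrt{\langle Ge_k,e_k\rangle\langle\hat Ge_k,e_k\rangle}.$$

**Proof** Suppose $G$ is invertible. The matrix $S=G^{-1/2}(G^{1/2}\hat GG^{1/2})^{1/2}G^{-1/2}$ is positive semidefinite and satisfies $SGS=\hat G$. Let $(e_k)$ be an orthonormal basis with $Se_k=s_ke_k$. Then $\langle\hat Ge_k,e_k\rangle=s_k^2\langle Ge_k,e_k\rangle$, so both sides equal $\operatorname{Tr}(SG)$. The general case follows by continuity and compactness of the orthogonal group. ■

**Proof** [of Theorem 1] Let $\varepsilon$ be the supremum. The triangle inequality gives $\|JB-A\|\ge\varepsilon$ for every $J$.

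As in Kretschmann et al. (2008), associate with each contraction $W:\mathcal E\to\mathcal K$ the isometry

$$J_Ww=\big(Ww,\ (I-W^*W)^{1/2}w\big)\in\mathcal K\oplus\mathcal E .$$

Put

$$Q_W(f)=\|J_WBf-Af\|^2-\varepsilon^2\|f\|^2=\|Af\|^2+\|Bf\|^2-2\langle WBf,Af\rangle-\varepsilon^2\|f\|^2 .$$

We need a contraction $W$ with $Q_W(f)\le0$ for all $f$.

We first show that for any $f_1,\dots,f_r$ some $W$ satisfies $\sum_kQ_W(f_k)\le0$. Let $F:\mathbb R^r\to\mathcal H$ send the standard basis to the $f_k$. Put $G=(AF)^*AF$ and $\hat G=(BF)^*BF$. By duality of the operator and trace norms,

$$\max_{\|W\|\le1}\sum_k\langle WBf_k,Af_k\rangle=\|BF(AF)^*\|_{\rm tr}=\operatorname{Tr}(G^{1/2}\hat GG^{1/2})^{1/2}.$$

Take a maximizing $W$, and compute the traces of $G$, $\hat G$ and $F^*F$ in the basis of Lemma 6. This gives

$$\sum_kQ_W(f_k)=\sum_k\Big[\big(\|AFe_k\|-\|BFe_k\|\big)^2-\varepsilon^2\|Fe_k\|^2\Big]\le0 . \tag{4}$$

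The contractions form a convex set that is compact in the weak operator topology, and $W\mapsto Q_W(f)$ is affine and continuous. Suppose no $W$ works for all $f$. By compactness there are $f_1,\dots,f_r$ such that the compact convex set $\{(Q_W(f_k))_k:\|W\|\le1\}$ misses $(-\infty,0]^r$. Separation gives $\alpha_k\ge0$ with $\sum_k\alpha_kQ_W(f_k)>0$ for every $W$. This contradicts (4) for the vectors $\sqrt{\alpha_k}f_k$.

The first formula in (2) is the case $B=A_{\mathbf x}$. For the second, apply the result to the operators $(f,s)\mapsto Af-s\bar y$ and $(f,s)\mapsto A_{\mathbf x}f-s\mathbf y$ on $\mathcal H\oplus\mathbb R$. By homogeneity and density it suffices to consider $s=1$. ■

In both applications the exact operator, say $A$, is Hilbert–Schmidt and $\mathcal E$ is finite dimensional. If $\dim\mathcal K=\infty$, choose an isometry $V:\mathcal E\to\mathcal K$ whose range is orthogonal to the range of $W$ and to the first $N$ left singular vectors of $A$. Then $J=W+V(I-W^*W)^{1/2}$ is an isometry into $\mathcal K$, and

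$$\|JB-A\|^2\le\varepsilon^2+2\|B\|\,\|V^*A\|.$$

The last term tends to zero as $N\to\infty$, so $\mathcal K$ need not be enlarged.

The lower bounds in Theorems 2 and 3 use the following elementary fact.

**Lemma 7** *Suppose $\nu$ gives mass $q$ to each of $r$ distinct points, and let $E=r(1-q)^\ell$. With probability at least $E/(1+E)$, one of these points is absent from $\mathbf x$.*

**Proof** The number $N$ of absent points has mean $E$. Two given points are both absent with probability $(1-2q)^\ell\le(1-q)^{2\ell}$, so $\mathbb EN^2\le E+E^2$. The Cauchy–Schwarz inequality gives $E^2\le\mathbf P[N>0]\,\mathbb EN^2$. ■

For Theorem 2 we use two facts about random symmetric matrices from Tropp (2012, Corollary 3.3 and Lemma 5.8). First, $\mathbb E\operatorname{Tr}e^{H+\xi}\le\operatorname{Tr}e^{H+\log\mathbb Ee^\xi}$ for fixed symmetric $H$. Second, $\mathbb Ee^{\theta\xi}\le I+(e^\theta-1)\mathbb E\xi$ if $0\le\xi\le I$ and $\theta\in\mathbb R$. Applied to one summand at a time, they show that a sum $S$ of independent $N\times N$ matrices between $0$ and $I$ satisfies

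$$\mathbb E\operatorname{Tr}\exp\big(\theta S-(e^\theta-1)\mathbb ES\big)\le N. \tag{5}$$

**Proof** [of Theorem 2] The supremum in (2) is an increasing limit of suprema over finite dimensional subspaces. So it suffices to prove the bound on one such subspace. Let $\phi_i$ be the projection of $K_{x_i}/\kappa$ onto it, and put

$$S=\sum_i\phi_i\otimes\phi_i,\qquad Z_\theta=\theta S-(e^\theta-1)\mathbb ES .$$

We remove the dimension as in Hsu et al. (2012), using $\chi(s)=e^s-1-s\ge0$. By (5),

$$\mathbb E\operatorname{Tr}\chi(Z_\theta)\le-\mathbb E\operatorname{Tr}Z_\theta=\chi(\theta)\operatorname{Tr}\mathbb ES\le\ell\chi(\theta).$$

Hence $\mathbf P[\lambda_{\max}(Z_\theta)>t]\le\ell\chi(\theta)/\chi(t)$ for $t>0$.

Let $\Lambda=\log\ell$ and $\Theta=\{2^{-k},-\Lambda2^{-k}:k\ge0\}$. We have $\chi(s)\le(e-2)s^2$ on $[0,1]$ and $\chi(-s)\le s$ for $s\ge0$. Therefore $\sum_{\theta\in\Theta}\chi(\theta)\le1+2\Lambda\le3\Lambda$. Take $t=\log(6\ell\Lambda/\eta)$. Then $t>2$, so $\chi(t)\ge e^t/2$. With probability at least $1-\eta$, it follows that $Z_\theta\le tI$ for all $\theta\in\Theta$.

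On this event fix a unit vector $f$, and put $a=\langle Sf,f\rangle$ and $b=\langle(\mathbb ES)f,f\rangle\le\ell$. The function $F(\theta)=\theta a-(e^\theta-1)b$ is at most $t$ on $\Theta$. We claim that

$$(\sqrt a-\sqrt b)^2\le1+\sup_\Theta F. \tag{6}$$

By continuity we may assume that $a,b$ are positive and distinct. Let $s=\frac12\log(a/b)$. The function $F$ is concave with maximum at $2s$, and $s\ge1-e^{-s}$ gives $F(s)\ge(\sqrt a-\sqrt b)^2$. So this lower bound holds on the whole segment between $s$ and $2s$. That segment meets $\Theta$ when $-\Lambda\le s\le1$. In the remaining cases,

$$\begin{aligned}
F(1)-(\sqrt a-\sqrt b)^2&=b(2e^s-e)>0&&\text{if }s>1,\\
F(-\Lambda)-(\sqrt a-\sqrt b)^2&=a(2e^{-s}-\Lambda-1)-b/\ell\ge-1&&\text{if }s<-\Lambda .
\end{aligned}$$

This proves (6). Since $a=\ell\|A_{\mathbf x}f\|^2/\kappa^2$ and $b=\ell\|Af\|^2/\kappa^2$, we obtain $\ell h^2/\kappa^2\le t+1$. As $6e<17$, this is the stated bound. Integrating the tail gives

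$$\mathbb Eh^2\le\frac{\kappa^2}{\ell}\big(1+\log(17\ell\log\ell)\big).$$

For optimality, fix $0<\beta<1$ and let $X$ have $r=\lceil\ell/(\beta\log\ell)\rceil$ points. Let $\nu$ be uniform and let $K$ be $\kappa^2$ times the identity matrix. Then $r(1-1/r)^\ell=\ell^{1-\beta+o(1)}\to\infty$. By Lemma 7, some point $x$ is absent with probability tending to one. Testing (2) with $f=K_x/\kappa$ gives $h\ge\kappa/\sqrt r$. Finally let $\beta\uparrow1$. ■

Theorem 3 requires three lemmas on Gaussian series. From now on $\gamma_1,\dots,\gamma_\ell$ are independent standard normal variables. We use two standard tools.

The first is Gaussian concentration (Boucheron et al., 2013). A $\sigma$-Lipschitz function $F$ of $\gamma$ has variance at most $\sigma^2$ and satisfies $\mathbf P[F>\mathbb EF+t]\le e^{-t^2/(2\sigma^2)}$.

The second is the noncommutative Khintchine inequality (Lust-Piquard and Pisier, 1991, Buchholz, 2001). For fixed matrices $R_i$ and an integer $q\ge1$,

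$$\mathbb E\operatorname{Tr}\Big|\sum_i\gamma_iR_i\Big|^{2q}\le(2q)^q\Big[\operatorname{Tr}\Big(\sum_iR_i^\top R_i\Big)^q+\operatorname{Tr}\Big(\sum_iR_iR_i^\top\Big)^q\Big]. \tag{7}$$

In the next lemma, a direct use of (7) would give $a\sqrt{\log(m+1)}$. The gain when $b$ is much smaller than $a$ is what will let us sum over blocks.

**Lemma 8** *Let $u_i\in\mathbb R^m$ and $v_i\in\mathbb R^{m'}$ satisfy $\sum_iu_iu_i^\top\le I$ and $\sum_iv_iv_i^\top\le I$. Suppose $\|u_i\|\le a$ and $\|v_i\|\le b$, where $b\le a$. Then $Z=\sum_i\gamma_iu_iv_i^\top$ satisfies*

$$\mathbb E\|Z\|\le C\big(a+\sqrt{ab\log(m+1)}\big),$$

*and $\|Z\|$ is a $b$-Lipschitz function of $\gamma$.*

**Proof** The last claim holds because $\sum_i\langle u_i,s\rangle^2\langle v_i,t\rangle^2\le b^2$ for unit vectors $s,t$.

Write $[R]_k=(\mathbb E\operatorname{Tr}|R|^k)^{1/k}$ for a random matrix $R$. Let $q=\lceil\log(m+1)\rceil$, so that $m^{1/q}\le e$. For numbers $\alpha_i\ge0$ and $k\ge1$ we have

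$$\operatorname{Tr}\Big(\sum_i\alpha_iv_iv_i^\top\Big)^k\le\sum_i\alpha_i^k\|v_i\|^2. \tag{8}$$

Indeed, for each unit eigenvector $t$ the weights $\langle v_i,t\rangle^2$ have sum at most one. Jensen's inequality, summed over an eigenbasis, gives (8).

Since $\sum_i\|u_i\|^2\le m$, applying (8) to $\mathbb EZ^\top Z=\sum_i\|u_i\|^2v_iv_i^\top$ gives $\operatorname{Tr}(\mathbb EZ^\top Z)^{2q}\le ma^{4q}$.

Let $Z'$ be an independent copy of $Z$. By rotation invariance, $Z^\top Z-Z'^\top Z'$ has the same law as $Z^\top Z'+Z'^\top Z$. Jensen's inequality then yields

$$[Z]_{4q}^2=[Z^\top Z]_{2q}\le Ca^2+2[Z^\top Z']_{2q}. \tag{9}$$

Now $Z^\top Z'=\sum_i\gamma_iR_i$, where $R_i=v_iw_i^\top$ and $w_i=Z'^\top u_i$. We apply (7) conditionally on $Z'$. For its first term,

$$\sum_iR_i^\top R_i=\sum_i\|v_i\|^2w_iw_i^\top\le b^2Z'^\top Z'.$$

Since $Z$ has rank at most $m$, we also have $[Z]_{2q}\le m^{1/(4q)}[Z]_{4q}$.

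For the second term, $w_i$ is a centered Gaussian vector with

$$\mathbb E\|w_i\|^2=\sum_k\langle u_k,u_i\rangle^2\|v_k\|^2\le b^2\|u_i\|^2 .$$

Hence $\mathbb E\|w_i\|^{2q}\le(2qb^2\|u_i\|^2)^q$, and (8) gives

$$\mathbb E\operatorname{Tr}\Big(\sum_iR_iR_i^\top\Big)^q\le b^2\sum_i\mathbb E\|w_i\|^{2q}\le m(2qa^2b^2)^q .$$

Inserting these estimates in (9), we get

$$[Z]_{4q}^2\le C\big(a^2+\sqrt q\,b\,[Z]_{4q}+qab\big).$$

Since $b\le\sqrt{ab}$, it follows that $\mathbb E\|Z\|\le[Z]_{4q}\le C(a+\sqrt{qab})$. ■

Say that vectors $\phi_1,\dots,\phi_\ell$ are *$L$-thin* if for each $m\ge0$ there is a subspace $V$ of dimension at most $m$ with

$$\max_i\operatorname{dist}(\phi_i,V)\le L/\sqrt{\log(m+2)} .$$

Projecting $V$ onto the span of the $\phi_i$ does not increase these distances. We may therefore always work in that span.

The next lemma is the form of Rudelson's inequality announced in the Introduction. Its blocks have doubly exponential sizes, a device used for matrices with independent entries by Latała et al. (2018).

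**Lemma 9** *If $\psi_1,\dots,\psi_\ell$ are $L$-thin and $\sum_i\psi_i\psi_i^\top\le I$, then $\mathbb E\|\sum_i\gamma_i\psi_i\psi_i^\top\|\le CL$.*

**Proof** Let $V_0=\{0\}$. For $k\ge1$, let $V_k$ be the sum of the subspaces given by thinness for $m=2^{2^j}$, $1\le j\le k$. Let $Q_k$ be the projection onto $V_k^\perp$, and put $P_k=Q_k-Q_{k+1}$. Then

$$\|Q_k\psi_i\|\le2L\,2^{-k/2},\qquad\log(1+\operatorname{rank}P_k)\le C2^k .$$

The span is finite dimensional, so $Q_k=0$ for large $k$ and $\sum_kP_k=I$.

Let $Z=\sum_i\gamma_i\psi_i\psi_i^\top$, and put $N_{j,k}=\|P_jZQ_k\|$ for $j\le k$. Lemma 8 with $u_i=P_j\psi_i$ and $v_i=Q_k\psi_i$, together with the variance bound, gives

$$\mathbb EN_{j,k}\le CL\big(2^{-j/2}+2^{-(k-j)/4}\big),\qquad\mathbb E|N_{j,k}-\mathbb EN_{j,k}|\le2L\,2^{-k/2}. \tag{10}$$

Split the blocks $P_jZP_{j+r}$, $r\ge0$, according to whether $r\le j$ or $r>j$. For fixed $r$ the blocks have mutually orthogonal domains and mutually orthogonal ranges, so the norm of their sum is the largest of their norms. As $Z$ is symmetric,

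$$\|Z\|\le2\sum_{r\ge0}\max_{j\ge r}N_{j,j+r}+2\sum_{j\ge0}N_{j,2j+1}.$$

By (10), we have $\mathbb EN_{j,2j+1}\le CL2^{-j/4}$ and

$$\mathbb E\max_{j\ge r}N_{j,j+r}\le CL2^{-r/4}+\sum_{j\ge r}2L\,2^{-(j+r)/2}\le CL2^{-r/4}.$$

Summing the two geometric series proves the lemma. ■

We next pass from one scale to all scales at once, without paying for their number.

**Lemma 10** *Let $\phi_1,\dots,\phi_\ell$ be $L$-thin, and put $Bf=(\langle f,\phi_i\rangle)_i\in\mathbb R^\ell$. Write $|\cdot|_s$ for the unnormalized $s$-norm on $\mathbb R^\ell$. Then, with $0/0=0$,*

$$\mathbb E\sup_f\frac{|\sum_i\gamma_i\langle f,\phi_i\rangle^2|}{\|f\|\,|Bf|_2}\le CL .$$

**Proof** We work in the span of the $\phi_i$, where $S=B^\top B$ is invertible. For $k\in\mathbb Z$ put

$$Y_k=2^k\sup\Big\{\Big|\sum_i\gamma_i\langle f,\phi_i\rangle^2\Big|:\ |Bf|_2^2+4^k\|f\|^2\le1\Big\}.$$

The vectors $\psi_i=(S+4^kI)^{-1/2}\phi_i$ are $2^{-k}L$-thin and satisfy $\sum_i\psi_i\psi_i^\top\le I$. Moreover $Y_k=2^k\|\sum_i\gamma_i\psi_i\psi_i^\top\|$. Lemma 9 gives $\mathbb EY_k\le C_0L$ for an absolute constant $C_0$.

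Given $f\ne0$, choose $k$ with $2^k\le|Bf|_2/\|f\|<2^{k+1}$. The ratio in the statement is then at most $3Y_k$. So it suffices to bound $\mathbb E\sup_kY_k$.

The function $Y_k$ is Lipschitz in $\gamma$ with constant

$$\sigma_k=2^k\sup\big\{|Bf|_4^2:\ |Bf|_2^2+4^k\|f\|^2\le1\big\}.$$

We show that few of these constants are large. Let $\Pi_j$ be the spectral projection of $S$ for $[4^j,4^{j+1})$, and let $\beta_j=\max_i\|\Pi_j\phi_i\|$. Then

$$|B\Pi_jf|_4^2\le|B\Pi_jf|_\infty|B\Pi_jf|_2\le2^{j+1}\beta_j\|\Pi_jf\|^2 .$$

The constraint on $f$ implies $\sum_j(4^j+4^k)\|\Pi_jf\|^2\le1$. The triangle inequality for $|\cdot|_4$ and the Cauchy–Schwarz inequality therefore give

$$\sigma_k\le\sum_j\frac{2^{j+k+1}}{4^j+4^k}\,\beta_j\le2\sum_j2^{-|j-k|}\beta_j . \tag{11}$$

Only finitely many $\beta_j$ are nonzero, so $\sigma_k\to0$ as $|k|\to\infty$. Let $\sigma_{(1)}\ge\sigma_{(2)}\ge\cdots$ be the decreasing rearrangement.

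Fix $m$, and let $P_V$ project onto the subspace given by thinness. Since $\|\phi_i\|\le2L$,

$$\beta_j\le\frac{L}{\sqrt{\log(m+2)}}+2L\|\Pi_jP_V\|_{\rm HS},\qquad\sum_j\|\Pi_jP_V\|_{\rm HS}^2\le m .$$

By (11) and Young's inequality, $\sigma_k\le6L/\sqrt{\log(m+2)}+\tau_k$ for a sequence with $\sum_k\tau_k^2\le144L^2m$. Among any $r$ indices, one has $\tau_k\le12L\sqrt{m/r}$. Taking $m=\lfloor\sqrt r\rfloor$, we obtain

$$\sigma_{(r)}\le C_1L/\sqrt{\log(r+2)}$$

for an absolute constant $C_1$. Gaussian concentration now gives, for $s\ge1$,

$$\mathbf P\Big[\sup_kY_k>C_0L+2C_1Ls\Big]\le\sum_{r\ge1}(r+2)^{-2s^2}\le9^{1-s^2}.$$

Integration in $s$ completes the proof. ■

**Proof** [of Theorem 3] *(i)* Put $N_{\mathbf x}(f)=(\sum_if(x_i)^2)^{1/2}$ and $N(f)=\sqrt\ell\,\|Af\|$. All suprema below are over $\|f\|\le1$. For such $f$ with $N(f)>0$,

$$\mathbb E|N_{\mathbf x}(f)-N(f)|\le\frac{\mathbb E|N_{\mathbf x}(f)^2-N(f)^2|}{N(f)}\le\frac{(\ell\int f^4d\nu)^{1/2}}{N(f)}\le\kappa .$$

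The left-hand side vanishes if $N(f)=0$. Let $\mathbf x'$ be an independent copy of $\mathbf x$. By (2),

$$\sqrt\ell\,h(\mathbf x)\le\kappa+\mathbb E_{\mathbf x'}\sup_f|N_{\mathbf x}(f)-N_{\mathbf x'}(f)|
\le\kappa+\mathbb E_{\mathbf x'}\sup_f\frac{|\sum_i(f(x_i)^2-f(x_i')^2)|}{(N_{\mathbf x}(f)^2+N_{\mathbf x'}(f)^2)^{1/2}} .$$

Take $L^q$ norms, $q\ge1$, and move $\mathbb E_{\mathbf x'}$ outside by Jensen's inequality. The denominator is unchanged when $x_i$ and $x_i'$ are exchanged, so independent random signs may be inserted in the numerator. Split the numerator into its two samples, keeping in each part only the corresponding term of the denominator. Finally, replace the signs by the $\gamma_i$, again by Jensen's inequality. This gives

$$\|\sqrt\ell\,h\|_{L^q}\le\kappa+\sqrt{2\pi}\,\|\Gamma\|_{L^q},\qquad\Gamma=\sup_f\frac{|\sum_i\gamma_if(x_i)^2|}{N_{\mathbf x}(f)} .$$

For every $\mathbf x$, the vectors $K_{x_i}$ are $L$-thin with $L=2(\kappa+D_\ell)$. For $m\le\ell$ this follows from the definition of $d_m$, and for $m>\ell$ we take their span. Lemma 10 gives $\mathbb E_\gamma\Gamma\le CL$.

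Also $\Gamma$ is $\kappa$-Lipschitz in $\gamma$, because $(\sum_if(x_i)^4)^{1/2}\le\kappa N_{\mathbf x}(f)$. Hence $\|\Gamma\|_{L^q}\le C(L+\kappa\sqrt q)$. Markov's inequality with $q=\max\{1,\log(1/\eta)\}$ proves (i).

*(ii)* We may assume $D_\ell>0$. Let $m\le\ell$ attain the maximum defining $D_\ell$, and let $r=\lceil\sqrt m\rceil$. Then $d_r\ge d_m>0$ and $\log(r+1)\ge\frac12\log(m+1)$.

Choose $t_0,\dots,t_r\in X$ maximizing $\det(K(t_i,t_j))$. The maximum is positive because $d_r>0$. Let $V_j$ be the span of the $K_{t_i}$ with $i\ne j$. As a function of $t_j$, the determinant is proportional to $\operatorname{dist}(K_{t_j},V_j)^2$. Maximality therefore gives $\operatorname{dist}(K_{t_j},V_j)\ge d_r$. So there are unit vectors $f_j$ with $f_j(t_j)\ge d_r$ and $f_j(t_i)=0$ for $i\ne j$.

Let $q=\log(r+1)/(2\ell)$. Since

$$r\log(r+1)\le r^2\le2\big((r-1)^2+1\big)\le2\ell,$$

we have $rq\le1$. Also $q\le1/2$, directly if $r=1$ and by $rq\le1$ otherwise. Let $\nu$ give mass $q$ to each of $t_1,\dots,t_r$ and the remaining mass to $t_0$. Then $r(1-q)^\ell\ge re^{-2q\ell}\ge1/2$. By Lemma 7, with probability at least $1/3$ some $t_j$ with $j\ge1$ is absent. In that case $A_{\mathbf x}f_j=0$, and

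$$h(\mathbf x)\ge\|Af_j\|\ge d_r\sqrt q\ge D_\ell/(2\sqrt\ell).\qquad■$$

For Theorem 4 we use a result of Lamperti (1958): if $1\le p<\infty$ and $p\ne2$, a linear isometry between $L^p$ spaces sends functions with disjoint supports to functions with disjoint supports.

**Proof** [of Theorem 4] *Lower bound.* Let $n=\lceil8\log(4\ell)\rceil$ and $X=\{-1,1\}^n$. Let $\nu$ be uniform and $K(x,t)=\kappa^2\,x\cdot t/n$. We identify $\mathcal H$ with $\mathbb R^n$ and $K_t$ with $\kappa t/\sqrt n$. Fix any $\mathbf x$, $J$ and $U$.

The functions $u_t=U\mathbf 1_{\{t\}}$ have disjoint supports, and $\int|u_t|^pd\mu=\nu(\{t\})$. The images under $J$ of the coordinate vectors also have disjoint supports. So at almost every $\omega$ with $u_t(\omega)\ne0$ there are an index $i$ and a number $s$, independent of $f$, such that

$$(JA_{\mathbf x}f-UAf)(\omega)=u_t(\omega)\,\langle f,\ sK_{x_i}-K_t\rangle .$$

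Let $f$ be uniform on $\{\pm n^{-1/2}\}^n$. Khintchine's inequality gives $\mathbb E|\langle f,v\rangle|^p\ge(\|v\|/\sqrt{3n})^p$ for every $v$. Averaging over $f$, we obtain

$$\|JA_{\mathbf x}-UA\|^p\ge(3n)^{-p/2}\int\min_i\operatorname{dist}(K_t,\mathbb RK_{x_i})^p\,d\nu(t).$$

By Hoeffding's inequality, the set of $t$ with $|t\cdot x_i|>n/2$ for some $i$ has measure at most $2\ell e^{-n/8}\le1/2$. For all other $t$ the minimal distance is at least $\kappa\sqrt3/2$. Hence $h_p(\mathbf x)\ge\kappa/(4\sqrt n)$ for every $\mathbf x$.

*Upper bound.* Identify $K_x$ with its coordinate sequence in an orthonormal basis of $\mathcal H$. Let $G$ be a standard Gaussian sequence and $\varepsilon=\kappa\sqrt{2/\log\ell}$. By the Cameron–Martin formula, the law of $K_x+\varepsilon G$ has a density $\pi_x$ with respect to the law of $\varepsilon G$, and

$$\|\pi_x\|_{L^2}^2=e^{\|K_x\|^2/\varepsilon^2}\le\sqrt\ell .$$

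Let $\Delta(\mathbf x)$ be the $L^1$ distance between $\frac1\ell\sum_i\pi_{x_i}$ and $\int\pi_x\,d\nu(x)$. Bounding it by the $L^2$ distance and using independence gives $\mathbb E\Delta\le\ell^{-1/4}$.

Fix $\mathbf x$. Take a maximal coupling of the two mixtures, and draw the mixing variables from their conditional laws. This gives a probability space $(\Omega,\mu)$ carrying a point $t$ with law $\nu$, a uniform index $i$, and standard Gaussian sequences $G,G'$. They satisfy

$$K_t+\varepsilon G=K_{x_i}+\varepsilon G'$$

outside an event of probability at most $\Delta$.

The maps $U\varphi=\varphi(t)$ and $Jw=w_i$ are isometries into $L^p(\mu)$. Let $f$ be a unit vector with finitely many nonzero coordinates. Outside the exceptional event, $f(x_i)-f(t)=\varepsilon\langle f,G-G'\rangle$. On that event, $|f(x_i)-f(t)|\le2\kappa$. Such $f$ are dense in the unit sphere, so

$$h_p(\mathbf x)\le2\varepsilon\sqrt p+2\kappa\Delta^{1/p}.$$

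Finally, $\mathbb E\Delta^{1/p}\le\ell^{-1/(4p)}\le C\sqrt{p/\log\ell}$. ■

The last proof is a classical perturbation argument.

**Proof** [of Corollary 5] Let $J$ attain $\delta(\mathbf z)$, and put $B=JA_{\mathbf x}$. The exact residual $r=\bar y-Af^\lambda$ satisfies $A^*r=\lambda f^\lambda$ and $\|r\|\le M$. Also $\|f^\lambda\|\le M/(2\sqrt\lambda)$. Hence $w=J\mathbf y-\bar y-(B-A)f^\lambda$ has norm at most $\delta+M\tau$.

Since $f_{\mathbf z}^\lambda=(B^*B+\lambda I)^{-1}B^*J\mathbf y$, the difference $v=f^\lambda_{\mathbf z}-f^\lambda$ is

$$v=(B^*B+\lambda I)^{-1}\big(B^*w+(B-A)^*r\big).$$

The spectral theorem gives $\|Bv\|\le\|w\|+M\tau$ and $\delta\|v\|\le\tau\|w\|+4M\tau^2$. The claim follows from $\|Av\|\le\|Bv\|+\delta\|v\|$ and the triangle inequality. ■
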